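# The Memory Required for Robust Approximate Simulation of Nonlinear Systems under Matched Impulse Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation certifies that a concrete system can follow an abstract one under a memoryless control law called an interface. For linear systems, a single interface tolerates both bounded disturbances and trains of impulses. We ask whether a nonlinear approximate simulation can always be made robust in these two senses, and how much memory this takes. We consider continuous interfaces for control-affine systems with $q$ matched disturbance channels and outputs that are Lipschitz along these channels. Bounded disturbances require no memory, while impulses require exactly $q$ memory states in the worst case. With $q$ states and any prescribed dwell time, the error bound grows only by the instantaneous effect of one impulse, plus an arbitrarily small margin. Conversely, we give a smooth system for which no interface with fewer states, even a time-varying one, has an error bound valid for all impulse magnitudes. Tuning such an interface to a known magnitude can still lose an arbitrarily large factor if its memory is initialized continuously. A planar example shows that static feedback can fail against impulses even for plain stabilization.

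## I. Introduction

### A. Motivation

In hierarchical control, a planner commands a simple abstract system, and an interface translates those commands into inputs for a more complex concrete system. A simulation function certifies that the two outputs stay close [1]. Motivated in part by footfalls in legged locomotion, Kurtz, Wensing, and Lin [2] extended this framework to bounded disturbances and to impulses separated by a dwell time. For linear systems, they found that the disturbance-free interface handles both, and they suggested that ordinary simulation functions may often be robust ones as well.

This raises a design question for nonlinear systems. *Given an approximate simulation, can the interface always be redesigned to tolerate both kinds of disturbance?* We study the matched case, where the actuators can push in every direction that the disturbance can. An impulse can then be undone as quickly as we like. To undo it, however, the interface must know where the state was before the jump, and the interfaces of [1], [2] have no memory.

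In this work, we determine how much memory is needed for $q$ matched channels, when the output is Lipschitz along them and the interface is continuous:

- Bounded disturbances need none (Proposition 1).
- For impulse trains, $q$ states suffice (Theorem 1).
- With $q-1$ states, one arbitrarily small impulse can turn exact tracking into arbitrarily large error. Except in four state dimensions, the same example also defeats interfaces whose memory is initialized discontinuously (Theorem 2).
- With $q-1$ continuously initialized states, an interface that is told the impulse magnitude can still be worse than ours by an arbitrarily large factor (Theorem 3).

The lower bounds are worst-case statements over systems. They allow time-varying interfaces with unlimited control effort and unstable internal dynamics.

### B. Related Work

The robust framework of [2] has been extended to piecewise affine systems under bounded disturbances [3], and interfaces for nonlinear systems are constructed in [4]. For symbolic abstractions, the need for memory in the concrete controller is studied in [5]. We are not aware of earlier work that determines how many states an interface needs in order to reject impulses.

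Sontag showed that smooth stabilizability of a control-affine system implies input-to-state stabilizability with respect to actuator disturbances, by static feedback [6]. Proposition 1 adapts his damping argument, and Section IV shows that its analogue for impulse trains is false. The closest negative result we know is Freeman's counterexample for sensor errors [7]. Discontinuous feedback under impulsive perturbations is studied in [8].

Our upper bound uses the architecture of integral sliding mode control [9] and momentum observers [10], a fixed-time correction as in [11], and a timer argument familiar from impulsive systems [12]. What we add there is a gain selection that works without a uniform decay rate. Our lower bounds show that the order of this architecture cannot be reduced in general. They draw on two ideas: lifting a path through a double cover requires memory, as in quaternion-based attitude control [13], and the Borsuk–Ulam theorem limits continuous encodings [14].

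Section II reviews the definitions and the topological tools. Section III contains the upper and lower bounds, Section IV gives the planar example, and Section V concludes.

## II. Background

### A. Approximate Simulation

Consider the concrete and abstract systems

$$
\Sigma_1:\begin{cases}\dot x_1=f_1(x_1,u_1)+B_dd\\ y_1=g_1(x_1)\end{cases}
\qquad
\Sigma_2:\begin{cases}\dot x_2=f_2(x_2,u_2)\\ y_2=g_2(x_2),\end{cases}
\tag{1}
$$

where $f_1(x_1,u_1)=f(x_1)+G(x_1)u_1$. The vector fields are locally Lipschitz, the output maps are continuous, and $B_d$ has $q\ge1$ orthonormal columns. Abstract inputs are bounded and piecewise continuous. Norms are Euclidean (Frobenius for matrices), and "the error" means $\|y_1-y_2\|$.

**Definition 1** ([1]). Let $\mathcal V(x_1,x_2)\ge0$ be continuous, and smooth where it is positive. It is a *simulation function*, with continuous *interface* $u_{\mathcal V}(u_2,x_1,x_2)$ and class-$\mathcal K$ gain $\gamma$, if $\mathcal V\ge\|g_1(x_1)-g_2(x_2)\|$ and

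$$
\alpha(x_1,x_2,u_2):=-\frac{\partial\mathcal V}{\partial x_1}f_1(x_1,u_{\mathcal V})-\frac{\partial\mathcal V}{\partial x_2}f_2(x_2,u_2)>0
$$

whenever $\gamma(\|u_2\|)<\mathcal V$.

We take $\gamma$ to be unbounded, which can be arranged by enlarging it. When $d=0$, the error is at most $\max\{\mathcal V(0),\gamma(\|u_2\|_\infty)\}$, where $\mathcal V(0)$ is the initial value of $\mathcal V$.

Following [2], $\mathcal V$ is a *robust simulation function* if, for some interface and class-$\mathcal K$ functions $\gamma_1,\gamma_2$, its derivative along (1) is negative whenever $\gamma_1(\|d\|)+\gamma_2(\|u_2\|)<\mathcal V$. An *impulse train* with magnitude $b$ and dwell time $\tau$ is

$$
d(t)=\sum_i d_i\,\delta(t-t_i),\qquad \|d_i\|\le b,\quad t_1>0,\quad t_{i+1}-t_i\ge\tau .
$$

At time $t_i$, the concrete state jumps by $B_dd_i$.

### B. Topological Tools

We use three published results. All maps are continuous.

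**Fact 1** (Borsuk–Ulam [15, §2.B]). Every map $S^{n-1}\to\mathbb R^{n-1}$ takes the same value at some pair of antipodal points. Every odd map from a sphere to itself has odd degree.

**Fact 2** (Hopf, Adams). Let $j\ge1$. If a map $S^j\times S^j\to S^j$ has odd degree on each factor, then $j\in\{1,3,7\}$. Indeed, its Hopf construction $S^{2j+1}\to S^{j+1}$ has odd Hopf invariant [16, Ch. I, §5], which forces $j+1\in\{2,4,8\}$ [17].

**Fact 3** ([18, Theorems 1.2 and 3.13]). Let $n\ge2$ and let $N$ be prime. There is a compact, connected, permutation-invariant set $K$ of $N$-tuples of distinct points in $\mathbb R^n$ with the following property. Every permutation-equivariant map $K\to(\mathbb R^{n-1})^N$ takes a value whose $N$ components are equal.

## III. Main Results

### A. Interfaces with Memory

Our standing assumptions are the following.

- **(A1)** A simulation function $\mathcal V$ is given, with interface $u_{\mathcal V}$ and gain $\gamma$.
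- **(A2)** The disturbance is matched: $G(x_1)\Lambda(x_1)=B_d$ for a continuous matrix function $\Lambda$.
- **(A3)** There is $\ell\ge0$ with $\|g_1(x_1+B_de)-g_1(x_1)\|\le\ell\|e\|$ for all $x_1$ and $e$.

**Definition 2.** An *interface of order $r$* has a memory $\xi\in\mathbb R^r$ and takes the form

$$
u_1=\kappa(t,u_2,x_1,x_2,\xi),\qquad
\dot\xi=\varphi(t,u_2,x_1,x_2,\xi),\qquad
\xi(0)=\xi_0(x_1(0),x_2(0)),
$$

with $\kappa$ and $\varphi$ continuous. The initialization $\xi_0$ is continuous unless stated otherwise.

The interfaces of Definition 1 have order zero. Since solutions need not be unique, we say that an interface *guarantees* an error bound if every maximal solution exists for all $t\ge0$ and satisfies it.

### B. Bounded Disturbances

We first adapt the argument of [6] to show that bounded disturbances need no memory.

**Proposition 1.** *Assume (A1) and (A2), and let $\eta>0$. Then $\mathcal V$ is a robust simulation function for some memoryless interface, with $\gamma_1(\nu)=\eta\nu$ and $\gamma_2=\gamma$.*

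*Proof.* Let $\mu=(\mathcal V-\gamma(\|u_2\|))/\eta$. Where $\mu>0$, set

$$
L=B_d^T\Big(\frac{\partial\mathcal V}{\partial x_1}\Big)^T,\qquad w=-\frac{\mu^2L}{\mu\|L\|+\alpha},
$$

and set $w=0$ elsewhere. Since $\|w\|\le\max\{\mu,0\}$, the interface $u_1=u_{\mathcal V}+\Lambda w$ is continuous. If $\|d\|<\mu$, then

$$
\dot{\mathcal V}\le-\alpha+\mu\|L\|-\frac{\mu^2\|L\|^2}{\mu\|L\|+\alpha}=-\frac{\alpha^2}{\mu\|L\|+\alpha}<0. \qquad\blacksquare
$$

### C. Impulse Disturbances: $q$ States Suffice

A single impulse can move the output by $\ell b$ before any interface can react. With $q$ states, an entire train costs barely more than this.

**Theorem 1.** *Assume (A1)–(A3), and let $\tau,\eta>0$. There are a time-invariant interface of order $q$ and a class-$\mathcal K$ function $\gamma_1\le\eta$ with the following property. For every $b\ge0$ and every impulse train with magnitude $b$ and dwell time $\tau$, every solution satisfies*

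$$
\|y_1(t)-y_2(t)\|\le\max\{\mathcal V(0),\gamma(\|u_2\|_\infty)\}+\ell b+\gamma_1(b)
\tag{2}
$$

*on its interval of existence.*

*Proof.* Define

$$
e=B_d^Tx_1-\xi,\qquad \hat x=x_1-B_de,\qquad z=(\hat x,x_2),\qquad \hat u=u_{\mathcal V}(u_2,\hat x,x_2).
$$

We use the interface

$$
u_1=\hat u+\Lambda(x_1)w,\qquad \dot\xi=B_d^Tf_1(x_1,\hat u),\qquad \xi(0)=B_d^Tx_1(0),
$$

$$
w=-k(z,e,u_2)\,e-\frac{\pi}{\tau}\big(\|e\|^{-1/2}+\|e\|^{1/2}\big)e,
$$

where $w=0$ at $e=0$ and the continuous gain $k\ge0$ is chosen below. Between impulses,

$$
\dot e=w,\qquad \dot z=H(z,e,u_2):=\big(f_1(\hat x+B_de,\hat u),\,f_2(x_2,u_2)\big).
$$

An impulse adds $d_i$ to $e$ and leaves $z$ unchanged. Since $\int_0^\infty d\nu/(\sqrt\nu(1+\nu))=\pi$, the variable $e$ returns to zero less than $\tau$ after each impulse, and stays there until the next one. Hence $\|e\|\le b$, and the error is at most $\mathcal V(z)+\ell b$. It remains to bound $\mathcal V(z)$.

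*Choice of the gain.* For $j\ge0$, let $\eta_j=2^{-j}\eta/6$ and

$$
\mathcal A_j=\{(z,u_2):\mathcal V(z)\ge\gamma(\|u_2\|)+\eta_j\}.
$$

This set is closed, and $\alpha>0$ on it. Because $\gamma$ is unbounded, its part over any compact set of $z$ is compact.

Take a smooth, locally finite partition of unity $\{\phi_i(z)\}_{i\ge1}$ with compact supports. By compactness, there are $c_i\in(0,\eta_j]$ with

$$
c_i\big(\phi_i/\tau+2\|\nabla\phi_i\|\,\|H(z,0,u_2)\|\big)\le2^{-i-1}\alpha\quad\text{on }\mathcal A_j .
$$

Set $\sigma_j=\sum_ic_i\phi_i$, which takes values in $(0,\eta_j]$, and

$$
\Delta_j(z,e,u_2)=\nabla\mathcal V\cdot H+2\|\nabla\sigma_j\|\,\|H\|+\sigma_j/\tau .
$$

For $(z,u_2)\in\mathcal A_j$, this function is continuous and is at most $-\alpha/2$ at $e=0$. Therefore

$$
k_j=\max\{\Delta_j,0\}\,\frac{(1+\|e\|^2)^2}{2\sigma_j\|e\|^2}
$$

vanishes near $e=0$ and is continuous on a closed set. Extend it to a nonnegative continuous function on the whole space.

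Let $k=\sum_{j\ge0}\omega_j(z)k_j$, where $\omega_j\ge0$ is continuous, equals $1$ for $\|z\|\ge j$, and vanishes for $\|z\|\le j-1$. The sum is locally finite. For $j\ge1$, compactness gives $b_j>0$ such that $\Delta_j<0$ when $(z,u_2)\in\mathcal A_j$, $\|z\|\le j$, and $\|e\|\le b_j$. Put $b_0=\infty$. Then for every $j$,

$$
\Delta_j\le\frac{2k\sigma_j\|e\|^2}{(1+\|e\|^2)^2}\qquad\text{if }(z,u_2)\in\mathcal A_j\text{ and }\|e\|\le b_j .
\tag{3}
$$

*The error bound.* Fix $j$ with $b\le b_j$. Let $\theta=1$ before the first impulse, and $\theta=\min\{1,(t-t_i)/\tau\}$ between $t_i$ and $t_{i+1}$. This timer is used only in the analysis. Consider

$$
W=\mathcal V(z)+\sigma_j(z)\Big(\theta+\frac{\|e\|^2}{1+\|e\|^2}\Big),
$$

which lies between $\mathcal V(z)$ and $\mathcal V(z)+2\eta_j$. At an impulse, the factor in parentheses drops from $1$ to less than $1$, so $W$ decreases. Between impulses, if $W>\gamma(\|u_2\|_\infty)+3\eta_j$, then $(z,u_2)\in\mathcal A_j$, and (3) gives

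$$
\dot W\le\Delta_j-\frac{2k\sigma_j\|e\|^2}{(1+\|e\|^2)^2}\le0
$$

almost everywhere. Consequently $\mathcal V(z)\le\max\{\mathcal V(0),\gamma(\|u_2\|_\infty)\}+3\eta_j$.

The function $b\mapsto\inf\{3\eta_j:b\le b_j\}$ is nondecreasing, is at most $\eta/2$, and tends to zero with $b$. It is therefore dominated by a class-$\mathcal K$ function $\gamma_1\le\eta$. ∎

In all of the examples below, (2) keeps the states bounded on bounded time intervals, so solutions exist for all time.

**Remark 1.** For the linear interface with decay rate $\lambda$, Proposition 2 and Theorem 6 of [2] multiply the effect of one impulse by $\max\{1,1/(\lambda\tau)\}$. The correct factor is the larger number $1/(1-e^{-\lambda\tau})$, which periodic impulses approach for the scalar error dynamics $\dot x=-\lambda x+d$. The qualitative conclusions of [2] are unaffected. Theorem 1 recovers, in the matched case and up to the margin $\eta$, the property intended there: a train is no worse than one impulse, with a dwell time independent of the magnitude.

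### D. Impulse Disturbances: $q$ States Are Necessary

Both of our lower bounds use systems that can track correctly along several branches. The branches are close together at a time $T$ and far apart at time $T+1$. Their separation is proportional to a scale $\rho$ governed by

$$
\dot s=-s,\qquad\dot\rho=(s^2-1)\rho .
\tag{4}
$$

Since $\rho(T+1)/\rho(T)=\exp\big(s(T)^2(1-e^{-2})/2-1\big)$, we can choose $s(0)$ and $\rho(0)>0$ to make $\rho(T)$ as small, and $\rho(T+1)$ as large, as we wish.

A *run* consists of an initial state, an initial memory, and an abstract input that is continuous on $[0,T]$ and zero afterwards. A *compact family* of runs depends continuously on a parameter in a compact metric space, with the uniform norm on inputs. The following lemma lets us assume that solutions are unique and depend continuously on the run.

**Lemma 1.** *Suppose that, on a compact family of runs, an interface guarantees error at most $\epsilon$ without impulses, and at most $R$ under any impulse of magnitude at most $b$ at time $T$. Let $\epsilon'>\epsilon$ and $R'>R$. Then an interface of the same order, with smooth $\kappa$ and $\varphi$, achieves the bounds $\epsilon'$ and $R'$ on $[0,T+1]$ for this family.*

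*Proof.* Approximate $\kappa$ and $\varphi$ locally uniformly by smooth functions, and suppose that every approximation fails. Along a subsequence, the same bound fails, and the offending runs and impulses converge. Apply Kamke's convergence theorem [19, Ch. II, Theorem 3.2] on $[0,T]$ and then on $[T,T+1]$. Since all solutions for the original interface exist on these intervals, a further subsequence of solutions exists there too and converges uniformly to one of them. That limit satisfies the original bound, which is a contradiction. ∎

Now let $n\ge2$ and $1\le q\le n$, and let $B_d\in\mathbb R^{n\times q}$ be any matrix with orthonormal columns. The concrete system is a single integrator whose output determines its state only up to sign:

$$
\dot x_1=u_1+B_dd,\qquad y_1=h(x_1x_1^T),\qquad h(Z)=\frac{Z}{(1+\|Z\|^2)^{1/4}} .
\tag{5}
$$

The abstract state consists of a symmetric $n\times n$ matrix $Z$ and a scalar $s$. Its input $u_2$ is a skew-symmetric matrix $\Omega$:

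$$
\dot Z=AZ+ZA^T,\qquad\dot s=-s,\qquad y_2=h(Z),\qquad A=\Omega+(s^2-1)I .
\tag{6}
$$

The derivative of $h$ has operator norm at most $(1+\|Z\|^2)^{-1/4}$. Thus $h$ is $1$-Lipschitz, and (A3) holds with $\ell=2$. Take

$$
\mathcal V=e^{s^2}\|x_1x_1^T-Z\|,\qquad u_{\mathcal V}=Ax_1 .
$$

Without disturbances, $E=x_1x_1^T-Z$ satisfies $\dot E=\Omega E-E\Omega+2(s^2-1)E$, so $\dot{\mathcal V}=-2\mathcal V$. Hence (A1)–(A3) hold with any gain $\gamma$, and Proposition 1 and Theorem 1 both apply.

Write $\psi(\nu)=\nu^2/(1+\nu^4)^{1/4}$. This function is increasing and unbounded, and $\|y_1\|=\psi(\|x_1\|)$.

**Theorem 2.** *Consider (5)–(6). Let $b,R,\bar u>0$ and $0\le\epsilon<\psi(b/2)$. No interface of order $r<q$ guarantees, for all initial states with $\mathcal V(0)=0$ and all inputs with $\|u_2\|_\infty\le\bar u$, both*

1. *error at most $\epsilon$ in the absence of impulses, and*
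2. *error at most $R$ under a single impulse of magnitude at most $b$.*

*If $n\notin\{2,3,5,9\}$, this remains true for arbitrary, possibly discontinuous, initializations $\xi_0$.*

In particular, an interface of order $r<q$ that tracks exactly in the absence of impulses has no error bound for any $b>0$. By taking $b$ large, we also see that no such order admits a finite bound depending only on $\mathcal V(0)$, $\|u_2\|_\infty$, and $b$.

*Proof.* Suppose that such an interface exists. To a smooth curve $v:[0,1]\to S^{n-1}$, associate the run with

$$
x_1(0)=\rho(0)v(0),\qquad Z(0)=x_1(0)x_1(0)^T,\qquad \Omega(t)=\tfrac1T\big(\dot vv^T-v\dot v^T\big)(t/T)\quad(t\le T).
$$

Then $\mathcal V(0)=0$, and $Z(t)=\rho(t)^2v(1)v(1)^T$ for $t\ge T$.

The curves used below form finitely many compact smooth families, which do not depend on the interface. Take $T$ so large that all of their inputs are bounded by $\bar u$. Choose $\epsilon'>\epsilon$, $R'>R$, and the initial values in (4) so that

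$$
\epsilon'+\psi(\rho(T))<\psi(b/2),\qquad\psi(\rho(T+1))>R' .
$$

By Lemma 1, we may assume that the interface is smooth and achieves $\epsilon'$ and $R'$. Two consequences follow.

First, $\|x_1(T)\|<b/2$ in every undisturbed run. Second, $v(1)^Tx_1(T+1)\ne0$, with or without an impulse at time $T$. Otherwise $y_1$ and $y_2$ would be orthogonal at time $T+1$, and the error would be at least $\psi(\rho(T+1))$. Call the sign of $v(1)^Tx_1(T+1)$ in the undisturbed run the *sign of $v$*. It is constant on connected families of runs.

Let $\Pi\in\mathbb R^{(n-q)\times n}$ have kernel equal to the range of $B_d$. The quantities that an impulse cannot alter are collected in

$$
\Psi(v)=\big(\xi(T),\Pi x_1(T)\big)\in\mathbb R^{r+n-q}\subseteq\mathbb R^{n-1},
\tag{7}
$$

evaluated on the undisturbed run.

*Claim: if $v$ and $\tilde v$ have the same sign and $\tilde v(1)=-v(1)$, then $\Psi(v)\ne\Psi(\tilde v)$.*

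Suppose otherwise. At time $T$, the two runs have the same abstract state and memory, and their concrete states differ by $B_dd_*$ with $\|d_*\|<b$. Apply the impulse $\mu d_*$ to the run of $v$, for $\mu\in[0,1]$. After time $T$, the value $\mu=0$ gives the run of $v$, and $\mu=1$ gives the run of $\tilde v$. The continuous function $\mu\mapsto v(1)^Tx_1(T+1)$ therefore changes sign. It cannot vanish, so the claim follows.

*Continuous initialization.* Use the constant curves $v\in S^{n-1}$. They form a connected family, so they all have the same sign. By Fact 1, $\Psi(v)=\Psi(-v)$ for some $v$, which contradicts the claim.

*Arbitrary initialization.* Let $n\ge4$, and fix $v_0\in S^{n-1}$. We now use only curves that start at $v_0$, so that all runs share one initial state and one initial memory. Each such curve $v$ is deformed to the constant curve by $v(\mu\,\cdot)$, $\mu\in[0,1]$. We include these deformations in the family, so all signs agree.

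Split a smooth path $c:[0,1]\to S^{n-1}$ from $v_0$ to $-v_0$ into the curves

$$
c^+(\theta)=c(\theta/2),\qquad c^-(\theta)=-c(1-\theta/2).
$$

Both start at $v_0$, and their endpoints are antipodal. By the claim, we may define

$$
\Phi(c)=\frac{\Psi(c^+)-\Psi(c^-)}{\|\Psi(c^+)-\Psi(c^-)\|}\in S^{n-2}.
$$

For a unit vector $a\perp v_0$, let $m_a(\theta)=v_0\cos\pi\theta+a\sin\pi\theta$ be the meridian through $a$. Since $m_a^-=m_{-a}^+$, the map $a\mapsto\Phi(m_a)$ is an odd self-map of $S^{n-2}$. It has odd degree by Fact 1.

Fix $a_0$, and let $c_{a,a'}$ follow $m_a$, return along $m_{a_0}$, and then follow $m_{a'}$. Precisely, take a smooth $\beta:[0,1]\to[0,1]$ with $\beta(0)=0$ and $\beta(1)=1$, equal to $1$ near $1/3$ and to $0$ near $2/3$. On the three thirds of $[0,1]$, let $c_{a,a'}$ equal $m_a\circ\beta$, $m_{a_0}\circ\beta$, and $m_{a'}\circ\beta$, respectively.

When $a'=a_0$, deform $\beta$ linearly to $1$ on $[1/3,1]$. This leaves a reparametrization of $m_a$, and a linear deformation of the parameter then gives $m_a$ itself. When $a=a_0$, deform $\beta$ to $0$ on $[0,2/3]$ and obtain $m_{a'}$ in the same way. Thus $(a,a')\mapsto\Phi(c_{a,a'})$ has odd degree on each factor of $S^{n-2}\times S^{n-2}$. Fact 2 now gives $n\in\{3,5,9\}$. ∎

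### E. Impulses of Known Magnitude

Theorem 2 leaves one option open. If $b$ is known, a designer might give up some disturbance-free precision and keep the branches more than $b$ apart. Our next result shows that the price of doing so can be arbitrarily high.

**Theorem 3.** *Let $q\ge1$ and let $N$ be prime. There are systems satisfying (A1)–(A3), with $\ell=1$ and no abstract input, that have the following property. Let $b>0$, and suppose that an interface of order $r<q$ with continuous initialization guarantees error at most $\epsilon$, from all initial states with $\mathcal V(0)=0$, under a single impulse of magnitude at most $b$. Then*

$$
\epsilon\ge\tfrac12\big(N^{1/q}-1\big)\,b .
$$

For the same systems and initial states, Theorem 1 guarantees error at most $b+\eta$ under entire trains.

*Proof.* The task will be to track any one of $N$ moving targets. Let $n=\max\{2,q\}$, and let $B\in\mathbb R^{n\times q}$ have orthonormal columns. The concrete state is $(x,c,s)$, where $x\in\mathbb R^n$ and $c$ lists the coefficients of a polynomial

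$$
P_c(x)=\|x\|^{2N}+\sum_{|\beta|<2N}c_\beta x^\beta .
$$

The dynamics and output are

$$
\dot x=u_1+Bd,\qquad\dot c_\beta=(2N-|\beta|)(s^2-1)c_\beta,\qquad\dot s=-s,
$$

$$
y_1=\min_{x'}\Big\{\|x-x'\|+|P_c(x')|^{1/(2N)}\Big\}.
$$

The abstract system has the constant output $y_2=0$. The concrete output is continuous and $1$-Lipschitz in $x$. The function $\mathcal V=e^{s^2/2}|P_c(x)|^{1/(2N)}$ dominates it, and $u_{\mathcal V}=(s^2-1)x$ gives $\dot{\mathcal V}=-\mathcal V$. So (A1)–(A3) hold.

Take $K$ from Fact 3. For $p=(p_1,\dots,p_N)\in K$ and an index $i$, let the run $(p,i)$ start from

$$
P_c(x')=\prod_j\|x'-\rho(0)p_j\|^2,\qquad x(0)=\rho(0)p_i .
$$

Then $\mathcal V(0)=0$, and at time $t$ the polynomial is $\prod_j\|x'-\rho(t)p_j\|^2$. A geometric mean of distances is at least the smallest of them. It follows that $y_1$ is the distance from $x$ to the nearest target $\rho(t)p_j$.

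Suppose that $\epsilon<\epsilon'<\epsilon''<(N^{1/q}-1)b/2$, and let $T=1$. Choose the initial values in (4) so that, for every $p\in K$, the targets lie within $\epsilon''-\epsilon'$ of the origin at time $T$ and are more than $2\epsilon'$ apart at time $T+1$. By Lemma 1, we may assume that the interface is smooth and achieves $\epsilon'$.

At time $T+1$, the point $x$ is within $\epsilon'$ of exactly one target. By connectedness, the index $\chi(i)$ of this target depends neither on $p$ nor on the impulse applied at time $T$. Relabeling the targets does not change the initial state, so $\chi$ commutes with all permutations. Its image is then invariant under all permutations, so $\chi$ is a bijection.

Define $\Psi(p,i)\in\mathbb R^{n-1}$ as in (7), with $x$ and $B$ in place of $x_1$ and $B_d$. The map $p\mapsto(\Psi(p,i))_{i=1}^N$ is equivariant. By Fact 3, there is a $p$ for which all $N$ runs have the same $\Psi$. At time $T$, these runs share $c$, $s$, and $\xi$, and their positions $x(T)$ lie in a ball of radius $\epsilon''$ inside one translate of the range of $B$.

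If these positions were pairwise more than $b$ apart, comparing $q$-dimensional volumes would give $N\le(1+2\epsilon''/b)^q<N$. So an admissible impulse turns some run $i$ into another run $i'$. Then $\chi(i)=\chi(i')$, which is a contradiction. ∎

## IV. Example

The lower bounds above exploit outputs that admit several tracking branches. We now show that static feedback can fail even when the output is the full state and the task is to stabilize the origin.

Let $\vartheta(\nu)=e^{-1/\nu}$ for $\nu>0$, and $\vartheta(\nu)=0$ otherwise. Consider the smooth planar system

$$
\dot x=(x-z)\,\sigma(x,z),\qquad\dot z=u+d,\qquad
\sigma=\frac{\sin^2(z^2)+\vartheta(1-x)}{1+z^4},
\tag{8}
$$

with $y_1=(x,z)$ and $y_2=0$. The function $\sigma\ge0$ vanishes exactly on the horizontal rays $\{x\ge1,\ \sin(z^2)=0\}$. These rays crowd together as $z$ grows.

### A. Bounded Disturbances

**Proposition 2.** *System (8) has a proper, positive definite simulation function with a smooth interface. In particular, it is globally asymptotically stabilizable by smooth static feedback.*

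*Proof.* Choose a smooth integrable $\beta:\mathbb R\to[0,1]$ that equals $1$ at the zeros of $\sin(z^2)$. Define

$$
\chi(x)=e^x\vartheta(x),\qquad W(z)=2+\int_z^\infty\beta,\qquad\zeta=z-2x,
$$

$$
U=x^2+\sqrt{1+\zeta^2}-1+\chi(x)W(z).
$$

Then $U$ is smooth, proper, and positive definite. Also $\chi'\ge\chi\ge0$, with $\chi=0$ for $x\le0$ and $\chi\ge1$ for $x\ge1$.

Consider a point where $\partial U/\partial z=0$, that is, $\zeta/\sqrt{1+\zeta^2}=\chi\beta$. There $\chi\beta<1$, so the point is on none of the rays and $\sigma>0$. Moreover $z\ge2x$, with equality if $x\le0$, and

$$
\partial U/\partial x=2x+\chi'W-2\chi\beta .
$$

This derivative has the sign of $x$, while $x-z$ has the opposite sign. Hence $\dot U<0$ at every such point other than the origin, and so $U$ is a control Lyapunov function.

Near the origin, the feedback $u=2(x-z)\sigma-\zeta$ gives $\dot U=-(2/e)x(x+\zeta)-\zeta^2+o(x^2+\zeta^2)$, which is negative definite. A partition of unity, as in [20], extends it to a smooth feedback with $\dot U<0$ away from the origin.

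Finally, $|x|\le\sqrt U$ and $|\zeta|\le U+\sqrt{2U}$. Thus $\mathcal V=U+5\sqrt U\ge\|(x,z)\|$ is a simulation function. ∎

By Proposition 1, some static feedback therefore tolerates all bounded disturbances in (8).

### B. Impulse Disturbances

**Theorem 4.** *Let $u=k(x,z)$ be a continuous feedback under which every disturbance-free solution of (8) enters a fixed ball. For every $b,\tau>0$, there is an initial state from which the train $d_i=b$, $t_i=i\tau$ makes every maximal solution unbounded.*

*Proof.* Let the ball be centered at the origin, with radius $R\ge1$. Write $z_j=\sqrt{\pi j}$ and

$$
\Gamma=\{x=z>R\}\ \cup\bigcup_{z_j>R}\{x\ge1,\ z=z_j\}.
$$

This set is connected and lies outside the ball, and $\dot x=0$ on it. A zero of $k$ on $\Gamma$ would be an equilibrium outside the ball, so $k$ has a constant sign on $\Gamma$.

Suppose that $k<0$ there, and start with $x>\max\{z,R\}$. While $x>z$, the coordinate $x$ is nondecreasing. The solution cannot reach the diagonal, because $\frac{d}{dt}(x-z)=-k>0$ on it. So it never enters the ball, a contradiction. Thus $k>0$ on $\Gamma$, and *no solution crosses a ray of $\Gamma$ downward*.

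Choose $\bar z$ so large that

- $\bar z-b>\max\{R,2\}$,
- every open interval of length $b/2$ above $\bar z-b$ contains some $z_j$, and
- $2\tau<b(\bar z-b)^2$.

Start from $(2,\bar z)$. As long as $x\ge1$, the rays prevent $z$ from losing more than $b/2$ between impulses, while each impulse adds $b$. Therefore

$$
z(t)\ge\bar z-b+\frac{bt}{2\tau}.
\tag{9}
$$

During this time, $0\le-\dot x\le2/z^3$. By (9), the total decrease of $x$ is at most $2\tau/(b(\bar z-b)^2)<1$. So $x>1$, and (9) holds, for as long as the solution exists. Whether it exists forever or escapes in finite time, it is unbounded. ∎

The feedback in Theorem 4 may be designed with full knowledge of $b$ and $\tau$. In contrast, Theorem 1 supplies a controller with one state that keeps $\|(x,z)\|\le\mathcal V(0)+b+\eta$ for every $b$.

## V. Conclusion

Bounded and impulse disturbances can be handled by the same interface for linear systems, but they place different demands on nonlinear ones. For control-affine systems with $q$ matched channels and outputs that are Lipschitz along them, any approximate simulation can be made robust to bounded disturbances without memory. Robustness to impulses can always be obtained with $q$ states, and for some systems no continuous interface with fewer states achieves it.

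Our upper bound relies on matching and on unconstrained inputs, and our lower bounds do not cover interfaces with logic variables or resets. Natural next steps are to treat unmatched impulses and to determine how much continuous memory a hybrid interface can replace with discrete modes.
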